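# On Tuning Big-$M$ Parameters in Bilevel Linear Programs: Hardness Beyond Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Big-$M$ reformulations of a bilevel linear program (BLP) call for parameters that are *bilevel correct*, i.e., preserve all optimal solutions, and small enough to give a useful LP relaxation. Ketkov and Prokopyev showed that verifying correctness is coNP-hard even a posteriori, and noted that efficient verification could help to tune the parameters. We show that tuning remains hard even if verification and mixed-integer solves are free. First, let every follower constraint have its own parameters. Then it is $\Sigma_2^p$-hard to distinguish two kinds of min-max BLPs with $m$ follower constraints. For the first kind, some correct parameters make the LP relaxation exact. For the second, all correct parameters close none of the gap of the high-point relaxation and force $2^{\Omega(m)}$ leaves in every branch-and-bound tree with variable branching. Second, we locate the threshold of this difficulty for parameters taken from a grid encoded in binary. With one common dual parameter, bisection with a verification oracle finds the best correct choice. With two, deciding whether an exact relaxation is attainable is $\Sigma_2^p$-complete. The results hold for the KKT-based reformulation and, with binary leader variables, for the strong-duality-based reformulation.

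## 1. Introduction

In a *bilevel* optimization problem, a *leader* commits to a decision, and a *follower* reacts to it optimally. We consider optimistic *bilevel linear programs* with rational data:

$$
[\mathbf{BLP}]:\quad z^*:=\min_{\mathbf x,\mathbf y}\Big\{\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y:\ \mathbf H\mathbf x+\mathbf G\mathbf y\le\mathbf h,\ \ \mathbf y\in\operatorname*{argmin}_{\mathbf y'}\{\mathbf g^\top\mathbf y':\mathbf L\mathbf x+\mathbf F\mathbf y'\le\mathbf f\}\Big\}.
$$

The leader has $n_l$ variables, and the follower has $m_f$ constraints. An instance is *min-max* if $\mathbf G=\mathbf 0$ and $\mathbf g=-\mathbf d$. We denote the follower's slacks and dual polyhedron by

$$
\mathbf s:=\mathbf f-\mathbf L\mathbf x-\mathbf F\mathbf y,\qquad P:=\{\boldsymbol\lambda\ge\mathbf 0:\ \mathbf F^\top\boldsymbol\lambda+\mathbf g=\mathbf 0\}.
$$

Linearizing the follower's Karush–Kuhn–Tucker (KKT) conditions as in [3] gives the mixed-integer linear program (MILP)

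$$
\begin{aligned}
\min\ \ &\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y\\
\text{s.t. }\ &\mathbf H\mathbf x+\mathbf G\mathbf y\le\mathbf h,\quad \boldsymbol\lambda\in P,\quad \mathbf u\in\{0,1\}^{m_f},\\
&\lambda_j\le M^d_ju_j,\quad 0\le s_j\le M^p_j(1-u_j)\qquad\forall j\in[m_f],
\end{aligned}\tag{1}
$$

with nonnegative parameters $\mathbf M=(\mathbf M^p,\mathbf M^d)$. The vector $\mathbf M$ *preserves* a bilevel-feasible solution if that solution extends to a feasible point of (1). Equivalently, $\mathbf s\le\mathbf M^p$, and some $\boldsymbol\lambda\in P$ satisfies $\boldsymbol\lambda^\top\mathbf s=0$ and $\boldsymbol\lambda\le\mathbf M^d$. Following [7], we call $\mathbf M$ *(bilevel) correct* if it preserves every bilevel-optimal solution.

Increasing $\mathbf M$ maintains correctness, but it can weaken the formulation. We measure strength in two ways.

- Let $z_{LP}(\mathbf M)$ be the value of the LP relaxation of (1). Let $z_{HP}$ be the value of the *high-point relaxation*, in which the follower's solution is only required to be feasible. Every correct vector satisfies $z_{HP}\le z_{LP}(\mathbf M)\le z^*$.
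- Let $\tau(\mathbf M)$ be the least number of leaves of a *branch-and-bound tree*. In such a tree, each internal node branches on one binary variable, and the LP relaxation at each leaf is infeasible or has value at least $z^*$. Clearly, $1\le\tau(\mathbf M)\le2^{m_f}$.

In practice, the parameters are often tuned by trial and error, one constraint at a time. Pineda and Morales [10] show that the usual procedure can stop at a suboptimal solution. Kleinert et al. [8] prove that two a priori tests of a dual bound are, respectively, coNP-complete and as hard as [**BLP**] itself. Buchheim [2] computes in polynomial time very large parameters that preserve at least one optimal solution. The work closest to ours is by Ketkov and Prokopyev [7]. They show that, even when an optimal solution of (1) is given, it is coNP-hard to verify either its bilevel optimality or the correctness of the parameters. One of their motivations is that an efficient verifier could guide a tuning procedure.

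These lower bounds do not restrict a user who can solve MILPs. With an NP oracle, one can perform all of the above verification tasks and solve [**BLP**] in polynomial time; see [2, 12] for the complexity of the latter. We therefore define a *tuning procedure* to be any deterministic polynomial-time algorithm with an NP oracle, and ask:

- **Q1.** If some correct parameters yield a strong formulation, can a tuning procedure find such parameters, at least approximately?
- **Q2.** If not, how many distinct parameters does it take to make tuning hard?

Our answers are as follows.

- Regarding **Q1**, it is $\Sigma_2^p$-hard to distinguish the two extremes of both measures simultaneously. Either some correct vector has $z_{LP}(\mathbf M)=z^*$ and $\tau(\mathbf M)=1$, or every correct vector has $z_{LP}(\mathbf M)=z_{HP}<z^*$ and $\tau(\mathbf M)\ge2^{m_f/30}$. This holds for min-max instances with polynomially bounded integer data and a known bilevel-optimal solution (Theorem 2 and Corollary 1).
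- Doubling all parameters until they are correct uses at most $2m_f$ times the necessary number of doublings. Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no tuning procedure achieves a factor $m_f^{1-\varepsilon}$ (Corollary 2).
- Both statements extend to the strong-duality-based reformulation for binary leader variables (Theorem 3 and Corollary 3).
- Regarding **Q2**, let the parameters be taken from a grid encoded in binary. With one common dual parameter, as in the KKT model of [7], a verification oracle suffices for optimal tuning (Theorem 1). With two dual parameters, deciding whether an exact relaxation is attainable is $\Sigma_2^p$-complete (Theorem 4).

Thus, unless the polynomial hierarchy collapses, choosing strong correct parameters is strictly harder than verifying them or solving the bilevel problem. To our knowledge, no earlier lower bound for choosing big-$M$ parameters holds in the presence of an NP oracle. The notion of correctness matters here: if only one optimal solution has to be preserved in (1), suitable parameters can be read off from that solution.

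Our proofs use several known ideas. Lemma 1 adapts the disperser-based gap amplification of Umans [14]; see also [13]. We prove it in full because we need a particular location of the gap and a linear number of auxiliary variables. Integrality is enforced as in Audet et al. [1], and the leaf counting is in the spirit of Jeroslow [6]. The polytope in Lemma 2 is a variant of the deformed cubes with exponentially large planar shadows [4, 9].

Sections 2 and 3 treat **Q1** for the two reformulations. Section 4 completes the answer to **Q2**, and Section 5 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_j$ for a unit vector. Vector inequalities are componentwise. If a follower constraint has multiplier $\mu$, then $M^p[\mu]$, $M^d[\mu]$ and $u[\mu]$ denote its parameters and its binary variable.

## 2. KKT-based reformulation

All instances constructed in this paper satisfy the standing assumption of [7]:

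- **A1.** The feasible set of the high-point relaxation has a non-empty and bounded projection onto $\mathbf x$, and the follower has a finite optimum at each point of this projection.

To allow constraints to share a parameter, we partition the entries of $\mathbf M$ into *blocks*. Each block contains only primal or only dual entries. The tuning problem is:

> [**TUNE-D**]: Given an instance of [**BLP**], a bilevel-optimal solution, a partition into blocks, and a positive integer $Q$ in binary, decide whether there is a correct vector $\mathbf M$ with $z_{LP}(\mathbf M)=z^*$ that is constant on each block and has entries in $\{0,\frac1Q,\frac2Q,\dots,Q\}$.

We call vectors of the latter form *grid vectors*. The grid is needed only for the upper bounds. In all our reductions, the analysis of "no" instances covers arbitrary nonnegative real values.

**Theorem 1.** *[**TUNE-D**] belongs to $\Sigma_2^p$. If there is only one dual block, it belongs to $\mathrm P^{\mathrm{NP}}$. In that case, polynomially many correctness tests find a correct grid vector that maximizes $z_{LP}$ and minimizes $\tau$ among all correct grid vectors, provided that one exists.*

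*Proof.* We first show that correctness is in coNP when $z^*$ is known. For $I\subseteq[m_f]$, let $P_I:=\{\boldsymbol\lambda\in P:\lambda_j=0\ \forall j\notin I\}$, and consider the system

$$
\mathbf H\mathbf x+\mathbf G\mathbf y\le\mathbf h,\quad \mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y=z^*,\quad s_j=0\ \ \forall j\in I,\quad s_j>0\ \ \forall j\notin I.
$$

The vector $\mathbf M$ is incorrect if and only if, for some $I$ with $P_I\neq\emptyset$, one of the following holds:

- the system has a solution with $s_j>M^p_j$ for some $j$;
- the system is feasible, and $P_I$ contains no $\boldsymbol\lambda\le\mathbf M^d$.

For a given $I$, these are linear feasibility tests. Hence, we can guess $\mathbf M$, compute $z_{LP}(\mathbf M)$, and test correctness with one NP query. This proves membership in $\Sigma_2^p$.

With one dual block, preserving a given solution imposes a separate lower bound on each block, and therefore so does correctness. If any grid vector is correct, then $Q\mathbf 1$ is correct. Bisecting on each block, with the other blocks held at $Q$, then yields the componentwise least correct grid vector. This vector is optimal for both measures, since decreasing $\mathbf M$ shrinks the LP relaxation at every node. $\square$

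Our lower bounds start from the following $\Sigma_2^p$-complete problem [11]. Given a 3-CNF formula $\varphi(\boldsymbol\alpha,\boldsymbol\beta)$ with $\boldsymbol\alpha,\boldsymbol\beta\in\{0,1\}^n$, call $\boldsymbol\alpha$ *refuted* if $\varphi(\boldsymbol\alpha,\boldsymbol\beta)$ is true for some $\boldsymbol\beta$.

> [**QSAT-D**]: Given $\varphi$, decide whether some $\boldsymbol\alpha\in\{0,1\}^n$ is not refuted.

We may assume that $n$ exceeds any fixed constant and that $\varphi$ has $O(n^3)$ clauses.

We also use the explicit extractors of Guruswami, Umans and Vadhan [5, Theorem 1.5]. With error $1/4$ and truncated output, they give the following statement. Fix $\gamma\in(0,1)$. For all integers $1\le\kappa\le n$, there is a map

$$
E:\{0,1\}^{n+1}\times\{0,1\}^d\to\{0,1\}^m,\qquad d=O(\log n),\quad m=\lceil(1-\gamma)\kappa\rceil,
$$

computable uniformly in time $n^{O(1)}$, such that

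$$
|E(X\times\{0,1\}^d)|\ge\tfrac34\,2^m\qquad\text{whenever }|X|\ge2^\kappa.\tag{2}
$$

The implied constants depend only on $\gamma$.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. From an instance of [**QSAT-D**], one can compute in polynomial time a power of two $k$, a positive integer $t\le k^\varepsilon/16$, and a CNF formula $\Phi(w_1,\dots,w_{2k})$ with the following properties. Write $T(\mathbf w):=\{j\in[k]:w_j=1\}$ and $\mathcal T:=\{T(\mathbf w):\mathbf w\text{ satisfies }\Phi\}$.*

1. *For a "yes" instance, some $S\subseteq[k]$ with $|S|\le t$ meets every member of $\mathcal T$.*
2. *For a "no" instance, every $T\subseteq[k]$ with $|T|\ge k/2$ belongs to $\mathcal T$.*

*Proof.* We may assume that $\varepsilon$ is rational. Let $\gamma:=\varepsilon/2$, and let $B$ be a power of two in $[n^C,2n^C]$, where the constant $C$ is large enough in terms of $\gamma$. In particular, we require $B\ge16$ and $B\ge(n+1)2^d$. Set

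$$
K=2^\kappa:=B^{\lceil3/\gamma\rceil},\qquad k:=KB,\qquad t:=(n+1)2^d\,k/2^m .
$$

For large $n$, we have $\log_2k\le n$. Moreover, $16t\le16B^2K^\gamma\le K^{2\gamma}\le k^\varepsilon$.

Identify $[k]$ with $\{0,1\}^{\log_2k}$. Encode each binary string $p$ of length at most $n$ injectively in $\{0,1\}^{n+1}$ by appending $10\cdots0$. Let $\Gamma(p)\subseteq[k]$ consist of the elements whose first $m$ bits equal $E(p,e)$ for some seed $e$. Then $|\Gamma(p)|\le2^dk/2^m$.

Let $I(p)$ be the interval of $n$-bit integers with prefix $p$. We define $\mathcal T$ as the family of sets $T$ for which there are strings $p_1,\dots,p_K$ such that:

- (i) $0\in I(p_1)$, $\ 2^n-1\in I(p_K)$, and $\min I(p_{\ell+1})\le\max I(p_\ell)+1$ for all $\ell<K$;
- (ii) for each $\ell$, either $\Gamma(p_\ell)\cap T\ne\emptyset$, or $p_\ell$ has length $n$ and is refuted.

To express this by a formula, introduce for each $\ell$ a record of $O(n)$ bits. It contains $p_\ell$, a flag, a seed $e_\ell$, an element $j_\ell\in[k]$, and a vector $\boldsymbol\beta_\ell$. If the flag is $1$, we require that $j_\ell$ starts with $E(p_\ell,e_\ell)$. If it is $0$, we require that $p_\ell$ has length $n$ and that $\varphi(p_\ell,\boldsymbol\beta_\ell)$ is true.

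These requirements and (i) are checked by circuits of size $n^{O(1)}$ per record, where the bound does not depend on $C$. The standard CNF encoding, with one variable per input bit and per gate, therefore uses at most $KB=k$ variables for large $C$. We name them $w_{k+1},\dots,w_{2k}$. Finally, for all $\ell\in[K]$ and $j\in[k]$, we add the clause "flag $\ell$ is $0$, or $j_\ell\neq j$, or $w_j=1$". These clauses need no further variables. The resulting formula $\Phi$ defines $\mathcal T$.

Suppose that $\boldsymbol\alpha^*$ is not refuted. Let $S$ be the union of $\Gamma(p)$ over the $n+1$ prefixes $p$ of $\boldsymbol\alpha^*$, so that $|S|\le t$. For any $T\in\mathcal T$, the intervals in (i) cover all $n$-bit integers, so some $p_\ell$ is a prefix of $\boldsymbol\alpha^*$. By (ii), $\Gamma(p_\ell)$ meets $T$, and hence so does $S$.

Suppose instead that every $\boldsymbol\alpha$ is refuted, and let $|T|\ge k/2$. By (2), fewer than $K$ strings $p$ satisfy $\Gamma(p)\cap T=\emptyset$. Grow a binary tree from the empty string, giving $p$ the children $p0$ and $p1$ whenever $p$ has length less than $n$ and $\Gamma(p)\cap T=\emptyset$. This tree has fewer than $K$ internal nodes, and thus at most $K$ leaves. Its leaves, listed lexicographically with the last one repeated if necessary, satisfy (i) and (ii). $\square$

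For a CNF formula in variables $w_1,\dots,w_N$, define its *clause polytope*

$$
W:=\Big\{(w_0,\dots,w_N)\in[0,1]^{N+1}:\ \sum_{w_i\in\mathcal C}w_i+\sum_{\neg w_i\in\mathcal C}(1-w_i)\ge w_0\ \text{ for every clause }\mathcal C\Big\}.
$$

A binary vector lies in $W$ if and only if $w_0=0$ or its remaining entries satisfy the formula. We can now prove the main result.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let all entries of $\mathbf M$ in (1) be chosen independently. For min-max instances of [**BLP**] with integer data of absolute value at most $m_f$, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *(a) Some correct $\mathbf M$ with entries in $[m_f]$, at most $m_f^\varepsilon$ of which differ from $1$, satisfies $z_{LP}(\mathbf M)=z^*$, and hence $\tau(\mathbf M)=1$.*
- *(b) Every correct $\mathbf M\ge\mathbf 0$ has at least $m_f/10$ entries of value at least $2$, satisfies $z_{LP}(\mathbf M)=z_{HP}<z^*$, and satisfies $\tau(\mathbf M)\ge2^{m_f/30}$.*

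*This holds even if the zero solution is known to be bilevel optimal and $m_f\mathbf 1$ is known to be correct. In particular, [**TUNE-D**] is $\Sigma_2^p$-complete, even for $Q=m_f$.*

*Proof.* Take $k$, $t$ and $\Phi$ from Lemma 1, and let $W$ be the clause polytope of $\Phi$. Note that $1\le t\le k/16$. The leader chooses $(\mathbf w,\boldsymbol\sigma,\boldsymbol\rho)$ subject to

$$
\mathbf w\in W,\qquad\boldsymbol\sigma\in[0,1]^k,\qquad0\le\rho_j\le\rho_0\ \ \forall j\in[k],\qquad4\rho_0\le1,\qquad\sum_{j=1}^k\rho_j\le\frac k2\rho_0 .
$$

The follower solves the following problem, whose multipliers are shown in parentheses:

$$
\begin{aligned}
\max_{\mathbf y,\pi,\mathbf v}\ \ &\sum_{j=1}^ky_j+k\pi+\sum_{i=0}^{2k}v_i\\
\text{s.t. }\ &y_j\le\sigma_j\ \ (\mu_j),\qquad y_j\le1-\sigma_j\ \ (\bar\mu_j)&&\forall j\in[k],\\
&-y_j\le\rho_j\ \ (\zeta_j),\qquad\pi-y_j\le\rho_j+1-w_j\ \ (\eta_j)&&\forall j\in[k],\\
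&k\pi\le w_0\ \ (\eta_0),\qquad-\pi\le0\ \ (\psi),\\
&v_i\le w_i\ \ (\theta_i),\qquad v_i\le1-w_i\ \ (\bar\theta_i),\qquad-v_i\le0\ \ (\chi_i)&&\forall i\in\{0,\dots,2k\}.
\end{aligned}\tag{3}
$$

The leader minimizes $t\rho_0$ plus the objective of (3). This is a min-max instance with $m_f=10k+5$. Its dual polyhedron is given by nonnegativity and

$$
\mu_j+\bar\mu_j=1+\zeta_j+\eta_j,\qquad\sum_{j=1}^k\eta_j+k\eta_0=k+\psi,\qquad\theta_i+\bar\theta_i=1+\chi_i .\tag{4}
$$

*Step 1: optimal solutions.* The follower's feasible set has a componentwise largest point, which is therefore the unique optimum:

$$
y_j=\min\{\sigma_j,1-\sigma_j\},\quad v_i=\min\{w_i,1-w_i\},\quad\pi=\min\Big\{\frac{w_0}k,\ \min_{j\in[k]}(y_j+\rho_j+1-w_j)\Big\}.
$$

These values are nonnegative and vanish at the zero decision, so $z^*=0$. A feasible leader decision is optimal if and only if $\boldsymbol\rho=\mathbf 0$, both $\boldsymbol\sigma$ and $\mathbf w$ are binary, and $w_0=0$ or $T(\mathbf w)\ne\emptyset$. At such a decision, all follower variables vanish and all slacks lie in $\{0,1\}$.

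If $w_0=0$, a complementary dual solution is

$$
(\mu_j,\bar\mu_j)=(1-\sigma_j,\sigma_j),\qquad(\theta_i,\bar\theta_i)=(1-w_i,w_i),\qquad\eta_0=1,\tag{5}
$$

with all other multipliers equal to zero. If $w_0=1$, we obtain one from (5) by choosing any $j\in T(\mathbf w)$ and resetting

$$
\eta_0=0,\qquad\eta_j=k,\qquad(\mu_j,\bar\mu_j)=(k+1)(1-\sigma_j,\sigma_j).\tag{6}
$$

In particular, $m_f\mathbf 1$ is correct.

In the high-point relaxation, the objective is at least $t\rho_0-\sum_{j\in[k]}\rho_j\ge(t-k/2)\rho_0$. Hence,

$$
z_{HP}\ge\tfrac14(t-k/2).\tag{7}
$$

*Step 2: "yes" instances satisfy (a).* Let $S$ be the set from Lemma 1. Put $M^d[\mu_j]=M^d[\bar\mu_j]=M^d[\eta_j]=k+1$ for $j\in S$, and set all other parameters to $1$. At most $3t\le m_f^\varepsilon$ entries differ from $1$. The vector is correct, because in (6) we can choose $j\in S\cap T(\mathbf w)$.

Consider a point of the LP relaxation. For $j\notin S$, equation (4) gives

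$$
u[\mu_j]+u[\bar\mu_j]\ge\mu_j+\bar\mu_j\ge1 .
$$

The two corresponding slacks thus sum to at most $1$. Their sum is $1-2y_j$, so $y_j\ge0$. For $j\in S$, we have $y_j\ge-\rho_0$. The objective is therefore at least $(t-|S|)\rho_0\ge0$, which proves (a).

*Step 3: a sufficient condition for (b).* For a correct vector $\mathbf M$, let

$$
J(\mathbf M):=\{j\in[k]:\ M^d[\mu_j]\ge2\ \text{ and }\ M^d[\bar\mu_j]\ge2\}.
$$

We claim that $|J(\mathbf M)|>k/2$ implies all three conclusions of (b) for $\mathbf M$, whatever the answer to [**QSAT-D**]. The first conclusion follows from $2|J(\mathbf M)|\ge k+2\ge m_f/10$.

For binary $\boldsymbol\sigma$, consider the bilevel-optimal solution with $\mathbf w=\mathbf 0$. Any complementary dual solution has $\eta_j=0$ for $j\in[k]$, has $\bar\theta_i=0$ for all $i$, and vanishes on the inactive member of each pair $(\mu_j,\bar\mu_j)$. By (4), it is componentwise at least (5). Since $\mathbf M$ is correct, this solution and the dual vector (5) form a feasible point $Z(\boldsymbol\sigma)$ of (1), where we take $\mathbf u$ equal to the $0$–$1$ vector (5). Varying $\boldsymbol\sigma$ also shows that $M^p[\mu_j]\ge1$ and $M^p[\bar\mu_j]\ge1$ for all $j$.

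Fix $J_0\subseteq J(\mathbf M)$ with $|J_0|=k/2$. For $I\subseteq J_0$, obtain $Z(\boldsymbol\sigma,I)$ from $Z(\boldsymbol\sigma)$ by setting $\rho_0=\frac14$ and, for each $j\in I$,

$$
\sigma_j=\rho_j=\tfrac14,\qquad y_j=-\tfrac14,\qquad(\mu_j,\bar\mu_j)=(1,0),\qquad(u[\mu_j],u[\bar\mu_j])=(\tfrac12,0).
$$

For $j\in I$, the slacks associated with $\mu_j$ and $\bar\mu_j$ become $\frac12$ and $1$, and $\mu_j\le M^d[\mu_j]/2$. All other slacks are unchanged, and the leader constraints hold. Thus, $Z(\boldsymbol\sigma,I)$ is feasible for the LP relaxation and has value $(t-|I|)/4$. Taking $I=J_0$ and using (7), we obtain $z_{LP}(\mathbf M)=z_{HP}<0$.

Now take any branch-and-bound tree. Each of the $2^{k/2}$ points $Z(\boldsymbol\sigma)$ with $\boldsymbol\sigma$ supported on $J_0$ belongs to a leaf. For a leaf containing such a point, let $I$ be the set of $j\in J_0$ for which neither $u[\mu_j]$ nor $u[\bar\mu_j]$ is fixed. Then $Z(\boldsymbol\sigma,I)$ is feasible at this leaf, so $|I|\le t$. Fixing either of the two binary variables determines $\sigma_j$, so the leaf contains at most $2^t$ of the points. Consequently,

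$$
\tau(\mathbf M)\ge2^{k/2-t}\ge2^{7k/16}\ge2^{m_f/30}.
$$

*Step 4: "no" instances satisfy (b).* Suppose that $\mathbf M$ is correct and $|J(\mathbf M)|\le k/2$. By Lemma 1, there is a binary $\mathbf w\in W$ with $w_0=1$ and $T(\mathbf w)=[k]\setminus J(\mathbf M)$. Choose a binary $\boldsymbol\sigma$ such that, for each $j\in T(\mathbf w)$, the active member of the pair $(\mu_j,\bar\mu_j)$ has a dual parameter below $2$. With $\boldsymbol\rho=\mathbf 0$, this is an optimal decision, so it has a complementary dual solution bounded by $\mathbf M^d$.

Complementarity gives $\eta_0=0$, and $\eta_j=0$ for $j\in J(\mathbf M)$. For $j\in T(\mathbf w)$, we have $1+\eta_j\le\mu_j+\bar\mu_j<2$. Hence, $\sum_{j\in[k]}\eta_j+k\eta_0<k$, contradicting (4). Every correct vector therefore satisfies $|J(\mathbf M)|>k/2$, and Step 3 applies. $\square$

Theorem 2 also excludes approximate tuning, even under the promise that an exact relaxation is attainable.

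**Corollary 1.** *Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no tuning procedure returns, on every instance satisfying (a), a correct vector that violates at least one of the three conclusions in (b).*

*Proof.* Run the procedure on the constructed instance, stopping it at its polynomial time bound. Accept if it returns a correct vector with $|J(\mathbf M)|\le k/2$. Correctness takes one oracle call to check. By Steps 2 and 3, every "yes" instance is accepted. By Step 4, every "no" instance is rejected. $\square$

Next, we consider the successive doubling discussed in [7, Remark 1]. Start from $\mathbf M=\mathbf 1$, and count each doubling of a single entry as one *step*. For an instance that has a correct vector, let $\mathrm{OPT}$ be the least number of steps needed to reach one.

**Corollary 2.** *Doubling all entries until the vector is correct takes at most $2m_f\cdot\mathrm{OPT}$ steps. For every fixed $\varepsilon\in(0,1)$, unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no tuning procedure always returns a correct vector reachable in at most $m_f^{1-\varepsilon}\cdot\mathrm{OPT}$ steps.*

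*Proof.* The vector $2^{\mathrm{OPT}}\mathbf 1$ is correct, which gives the first claim. For the second, apply Theorem 2 with $\varepsilon/2$. In case (a), $\mathrm{OPT}\le m_f^{\varepsilon/2}\lceil\log_2m_f\rceil$, while in case (b), $\mathrm{OPT}\ge m_f/10$. For large $m_f$, the returned vector would need fewer than $m_f/10$ steps exactly in case (a). $\square$

**Remark 1.** One may prefer parameters that preserve all bilevel-*feasible* solutions. Adding the single coupling constraint $\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y\le0$ to our instance makes every bilevel-feasible solution optimal. The proof is unaffected, since it needs the points $Z(\boldsymbol\sigma,I)$ only when their value is negative. Thus, the hardness persists for this notion of correctness if one coupling constraint is allowed. $\square$

## 3. Strong duality-based reformulation

Let [**BLP**′] denote [**BLP**] with the additional requirement $\mathbf x\in\{0,1\}^{n_l}$, where $n_l\ge1$. As in [7, 15], complementarity can then be replaced by strong duality. Writing $\langle x_i\lambda_j\rangle$ for a new variable that represents the product $x_i\lambda_j$, we obtain

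$$
\begin{aligned}
\min\ \ &\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y\\
\text{s.t. }\ &\mathbf H\mathbf x+\mathbf G\mathbf y\le\mathbf h,\quad\mathbf s\ge\mathbf 0,\quad\boldsymbol\lambda\in P,\quad\mathbf x\in\{0,1\}^{n_l},\\
&\mathbf g^\top\mathbf y=\sum_{i,j}L_{ji}\langle x_i\lambda_j\rangle-\mathbf f^\top\boldsymbol\lambda,\\
&\max\{0,\ \lambda_j-M^d_j(1-x_i)\}\le\langle x_i\lambda_j\rangle\le\min\{\lambda_j,\ M^d_jx_i\}\qquad\forall i,j.
\end{aligned}\tag{8}
$$

There are no primal parameters, so $\mathbf M=\mathbf M^d$. For $x_i\in[0,1]$ and $\lambda_j\ge0$, the interval in the last line is non-empty if and only if $\lambda_j\le M^d_j$. Hence, a bilevel-feasible solution is preserved if and only if it has a complementary dual solution $\boldsymbol\lambda\le\mathbf M$.

We define $z_{LP}$, $z_{HP}$ and $\tau$ as before, relaxing $\mathbf x$ to $[0,1]^{n_l}$ and branching on $\mathbf x$. Let [**TUNE-D**′] be the corresponding tuning problem. Theorem 1 carries over, with $\mathbf x$ added to the certificate of incorrectness.

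**Theorem 3.** *Theorem 2 holds for min-max instances of [**BLP**′] with $n_l=m_f$ and formulation (8). Moreover, the vector in case (a) can be required to preserve all bilevel-feasible solutions. In particular, [**TUNE-D**′] is $\Sigma_2^p$-complete.*

*Proof.* Take $k$, $t$ and $W$ as in Theorem 2. The leader chooses binary $\mathbf w\in W$, $\boldsymbol\sigma\in\{0,1\}^k$ and $\rho\in\{0,1\}$ subject to

$$
\sigma_j\le\rho\ \ \forall j\in[k],\qquad\sum_{j=1}^k\sigma_j\le\frac k4\rho,\qquad\rho+w_0\le1 .
$$

The follower maximizes $\sum_jy_j+k\pi$ subject to

$$
\begin{aligned}
&y_j\le\sigma_j\ \ (\mu_j),\qquad-y_j\le0\ \ (\zeta_j),\qquad\pi-y_j\le1-w_j\ \ (\eta_j)\qquad\forall j\in[k],\\
&k\pi\le w_0\ \ (\eta_0),\qquad-\pi\le0\ \ (\psi).
\end{aligned}
$$

The leader minimizes $t\rho-\sum_j\sigma_j+\sum_jy_j+k\pi$. Here, $n_l=m_f=3k+2$ and $z_{HP}\ge t-k/4$. The dual equations are

$$
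\mu_j=1+\zeta_j+\eta_j,\qquad\sum_{j=1}^k\eta_j+k\eta_0=k+\psi,\tag{9}
$$

and the strong duality constraint reads

$$
\sum_{j=1}^ky_j+k\pi=\sum_{j=1}^k\langle\sigma_j\mu_j\rangle+\sum_{j=1}^k\big(\eta_j-\langle w_j\eta_j\rangle\big)+\langle w_0\eta_0\rangle.\tag{10}
$$

The follower's unique optimum is $\mathbf y=\boldsymbol\sigma$ and $\pi=\min\{w_0/k,\min_j(\sigma_j+1-w_j)\}$. Thus, $z^*=0$, and a feasible decision is optimal if and only if $\rho=0$ and either $w_0=0$ or $T(\mathbf w)\neq\emptyset$.

If $w_0=0$, a complementary dual solution is $\boldsymbol\mu=\mathbf 1$, $\eta_0=1$, with all other multipliers zero. If $w_0=1$, then $\boldsymbol\sigma=\mathbf 0$, and for any $j\in T(\mathbf w)$ we obtain one by resetting $\eta_0=0$, $\eta_j=k$ and $\mu_j=k+1$. In particular, $m_f\mathbf 1$ is correct.

*"Yes" instances.* Put $M^d[\mu_j]=M^d[\eta_j]=k+1$ for $j\in S$, and set all other parameters to $1$. Since $S$ meets $T(\mathbf w)$ whenever $w_0=1$, the dual solutions above show that all bilevel-feasible solutions are preserved. In the LP relaxation, every summand on the right of (10) is nonnegative. For $j\notin S$, we also have $\langle\sigma_j\mu_j\rangle\ge\mu_j-(1-\sigma_j)\ge\sigma_j$. The objective is therefore at least $t\rho-\sum_{j\in S}\sigma_j\ge0$, and (a) holds.

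*A sufficient condition for (b).* Let $\mathbf M$ be correct, put $J(\mathbf M):=\{j:M^d[\mu_j]\ge2\}$, and suppose that $|J(\mathbf M)|>k/2$. Then $|J(\mathbf M)|\ge m_f/10$. Preserving the zero solution forces $M^d[\eta_0]\ge1$ and $M^d[\mu_j]\ge1$ for all $j$.

Take any $\boldsymbol\sigma\in\{0,\frac12,1\}^k$ with $\sum_j\sigma_j\le k/4$ whose set $I$ of fractional coordinates lies in $J(\mathbf M)$. Set

$$
\rho=1,\quad\mathbf w=\mathbf 0,\quad y_j=\lfloor\sigma_j\rfloor,\quad\pi=0,\quad\boldsymbol\mu=\mathbf 1,\quad\eta_0=1 .
$$

Set the other multipliers to zero and all product variables to their lower bounds. Then $\langle\sigma_j\mu_j\rangle=y_j$, and (10) holds. This point is feasible for the LP relaxation and has value $t-|I|/2$. Choosing $|I|=k/2$, with $\sigma_j=0$ outside $I$, gives $z_{LP}(\mathbf M)=z_{HP}<0$.

Next, fix $J_0\subseteq J(\mathbf M)$ with $|J_0|=k/4$, and consider the $2^{k/4}$ such points with $\boldsymbol\sigma$ binary and supported on $J_0$. A leaf containing one of them has at most $2t$ unfixed variables $\sigma_j$ with $j\in J_0$. Otherwise, setting these variables to $\frac12$ would give a point of negative value at that leaf. Hence,

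$$
\tau(\mathbf M)\ge2^{k/4-2t}\ge2^{k/8}\ge2^{m_f/30}.
$$

*"No" instances.* Suppose that $\mathbf M$ is correct and $|J(\mathbf M)|\le k/2$. Lemma 1 gives an optimal decision with $w_0=1$ and $T(\mathbf w)=[k]\setminus J(\mathbf M)$. A complementary dual solution bounded by $\mathbf M$ has $\eta_0=0$, has $\eta_j=0$ for $j\in J(\mathbf M)$, and has $\eta_j\le\mu_j-1<1$ for $j\in T(\mathbf w)$. This contradicts (9), so (b) holds. $\square$

The proofs of Corollaries 1 and 2 now apply with the new set $J(\mathbf M)$.

**Corollary 3.** *Corollaries 1 and 2 also hold for [**BLP**′] and formulation (8).*

## 4. Analysis of the two-parameter case

The preceding reductions store the existential assignment in the positions of the large parameters. To answer **Q2**, we store it in the values of two parameters instead. The idea is to project the dual polyhedron onto a polygon whose lower-left boundary has one piece for each assignment $\boldsymbol\alpha$. An exact relaxation will require the parameter pair to lie on this boundary, while correctness will exclude the pieces of refuted assignments.

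For $\mathbf r=(r_0,\dots,r_n)$, $i\in[n]$ and $\ell\in\{0,1\}$, define

$$
\xi_{i\ell}(\mathbf r):=r_i+1-2(-1)^\ell r_{i-1},\qquad R:=\{\mathbf r\in[-1,1]^{n+1}:\ \xi_{i\ell}(\mathbf r)\ge0\ \ \forall i,\ell\}.
$$

Thus, $r_i\ge2|r_{i-1}|-1$ on $R$. Call $\mathbf r\in R$ *tight* if equality holds for all $i\in[n]$. Each $r_0\in[-1,1]$ extends to exactly one tight point. Finally, let

$$
q(\mathbf r):=\sum_{i=1}^n6^{-i}r_i,\qquad\boldsymbol\nu(\mathbf r):=\big(6+q(\mathbf r)+r_0,\ \ 6+q(\mathbf r)-r_0\big).
$$

**Lemma 2.** *Let $\mathbf r,\mathbf r'\in R$, where $\mathbf r'$ is tight. If $r_0=r'_0$, then $\boldsymbol\nu(\mathbf r')\le\boldsymbol\nu(\mathbf r)$. If $\boldsymbol\nu(\mathbf r)\le\boldsymbol\nu(\mathbf r')$, then $\mathbf r=\mathbf r'$.*

*Proof.* Put $\Delta_i:=r_i+1-2|r_{i-1}|\ge0$ and $D_i:=|r_i-r'_i|$. Since $r_i-r'_i=\Delta_i+2(|r_{i-1}|-|r'_{i-1}|)$, we have

$$
D_i\le\Delta_i+2D_{i-1},\qquad r_i-r'_i\ge\Delta_i-2D_{i-1}.
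$$

Let $\Delta:=\sum_{i=1}^n6^{-i}\Delta_i$ and $D:=\sum_{i=0}^n6^{-i}D_i$. Summing the first inequality with weights $6^{-i}$ gives $D\le D_0+\Delta+D/3$, that is, $D/3\le(D_0+\Delta)/2$. Summing the second gives

$$
q(\mathbf r)-q(\mathbf r')\ge\Delta-D/3\ge(\Delta-D_0)/2 .
$$

For $D_0=0$, this proves the first claim. In general,

$$
\max_{j\in\{1,2\}}\big(\nu_j(\mathbf r)-\nu_j(\mathbf r')\big)=q(\mathbf r)-q(\mathbf r')+D_0\ge(\Delta+D_0)/2 .
$$

If the left-hand side is nonpositive, then $\mathbf r$ is tight and $r_0=r'_0$, so $\mathbf r=\mathbf r'$. $\square$

Fix an instance $\varphi$ of [**QSAT-D**], and put $\delta:=2^{-n}$. For $\mathbf m\in\mathbb R^2$, let $R(\mathbf m):=\{\mathbf r\in R:\boldsymbol\nu(\mathbf r)\le\mathbf m\}$. We call $\mathbf m$

- *admissible* if $R(\mathbf m)\neq\emptyset$ and, for every refuted $\boldsymbol\alpha$, some $\mathbf r\in R(\mathbf m)$ satisfies $\sum_i\xi_{i\alpha_i}(\mathbf r)\ge\delta$;
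- *rigid* if $\boldsymbol\nu(\mathbf r)=\mathbf m$ for every $\mathbf r\in R(\mathbf m)$.

**Lemma 3.** *An admissible and rigid pair exists if and only if $\varphi$ is a "yes" instance. In that case, its entries can be chosen as integer multiples of $12^{-n}$ in $(4,8)$.*

*Proof.* Suppose that $\boldsymbol\alpha^*$ is not refuted. Set $r^*_n:=0$ and $r^*_{i-1}:=(-1)^{\alpha^*_i}(r^*_i+1)/2$ for $i=n,\dots,1$. By induction, every $r^*_i$ is a multiple of $2^{-n}$ in $(-1,1)$. Moreover,

$$
\xi_{i\alpha^*_i}(\mathbf r^*)=0,\qquad\xi_{i,1-\alpha^*_i}(\mathbf r^*)=2(r^*_i+1)\ge\delta .
$$

Hence, $\mathbf r^*$ is tight, and $\mathbf m:=\boldsymbol\nu(\mathbf r^*)$ is rigid by Lemma 2. Its entries have the stated form. Every refuted $\boldsymbol\alpha$ differs from $\boldsymbol\alpha^*$ in some coordinate, so $\mathbf r^*$ also shows that $\mathbf m$ is admissible.

Conversely, let $\mathbf m$ be admissible and rigid. By the first part of Lemma 2, $R(\mathbf m)$ contains a tight point $\mathbf r'$. Rigidity gives $\boldsymbol\nu(\mathbf r')=\mathbf m$, and the second part gives $R(\mathbf m)=\{\mathbf r'\}$. Choose $\boldsymbol\alpha$ with $\xi_{i\alpha_i}(\mathbf r')=0$ for all $i$. By admissibility, $\boldsymbol\alpha$ is not refuted. $\square$

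**Theorem 4.** *For min-max instances, [**TUNE-D**′] is $\Sigma_2^p$-complete with two blocks, and [**TUNE-D**] is $\Sigma_2^p$-complete with one primal and two dual blocks.*

*Proof.* Membership was shown above. For hardness, let $N$ be the set of all nonnegative vectors of the form

$$
\boldsymbol\lambda=\Big(\nu_1(\mathbf r),\ \nu_2(\mathbf r),\ (1\pm r_i)_{i=0}^n,\ (\eta_{i\ell})_{i,\ell},\ (\xi_{i\ell}(\mathbf r)-\eta_{i\ell})_{i,\ell},\ \eta_0\Big),\qquad\eta_0:=\delta-\sum_{i,\ell}\eta_{i\ell},
$$

where $\mathbf r\in\mathbb R^{n+1}$ and $(\eta_{i\ell})\in\mathbb R^{2n}$. Gaussian elimination yields a description $N=\{\boldsymbol\lambda\ge\mathbf 0:\mathbf A\boldsymbol\lambda=\mathbf b\}$ in polynomial time.

On $N$, we have $\mathbf r\in R$ and $\lambda_1,\lambda_2\in(4,8)$, and all other coordinates are at most $4$. Each $\mathbf r\in R$ gives a point $\boldsymbol\lambda(\mathbf r)\in N$ with all $\eta_{i\ell}=0$. The choice $\mathbf r=\mathbf 0$, $\eta_{i\ell}=\delta/(2n+1)$ gives a strictly positive point of $N$.

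Let $W$ be the clause polytope of $\varphi$, with points $\mathbf w=(w_0,\boldsymbol\alpha,\boldsymbol\beta)$. Define the cost vector $\mathbf c(\mathbf w)\ge\mathbf 0$ by

$$
\mathbf c(\mathbf w)^\top\boldsymbol\lambda:=w_0\eta_0+\sum_{i=1}^n\big(\alpha_i\eta_{i0}+(1-\alpha_i)\eta_{i1}\big).
$$

For binary $\mathbf w\in W$, a point $\mathbf r\in R$ extends to a zero-cost point of $N$ if and only if $w_0=0$ or $\sum_i\xi_{i\alpha_i}(\mathbf r)\ge\delta$. In particular, $\mathbf r=\mathbf 0$ always does. It follows that:

> $(*)$ A pair $\mathbf m$ is admissible if and only if, for each binary $\mathbf w\in W$, some $\boldsymbol\lambda\in N$ satisfies $\mathbf c(\mathbf w)^\top\boldsymbol\lambda=0$ and $(\lambda_1,\lambda_2)\le\mathbf m$.

*Strong duality-based reformulation.* The leader chooses binary $\mathbf w\in W$ and binary $\sigma,\bar\sigma$ with $\sigma+\bar\sigma=1$, and minimizes the value of the follower's problem

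$$
\max_{\mathbf y}\big\{\mathbf b^\top\mathbf y:\ \mathbf A^\top\mathbf y\le\mathbf c(\mathbf w)+(\sigma+\bar\sigma-1)(\mathbf e_1+\mathbf e_2)\big\}.
$$

The dual polyhedron is $N$, and this value is $0$ for every feasible decision. Thus, $z^*=0$, and any feasible decision together with $\mathbf y=\mathbf 0$ is bilevel optimal. Assign the parameter $M_2$ to $\lambda_2$, and $M_1$ to all other multipliers. By $(*)$ and the coordinate bounds on $N$, the pair $\mathbf m=(M_1,M_2)$ is correct if and only if it is admissible.

In the LP relaxation of (8), the objective equals the linearization of $\mathbf c(\mathbf w)^\top\boldsymbol\lambda$, which is nonnegative, plus

$$
\sum_{j=1}^2\big(\langle\sigma\lambda_j\rangle+\langle\bar\sigma\lambda_j\rangle-\lambda_j\big).\tag{11}
$$

Let $\mathbf m$ be admissible. If it is rigid, then $\lambda_j=M_j$ for $j\in\{1,2\}$ throughout the relaxation. Hence, $\langle\sigma\lambda_j\rangle\ge M_j\sigma$ and $\langle\bar\sigma\lambda_j\rangle\ge M_j\bar\sigma$. Expression (11) is then nonnegative, and $z_{LP}=0$.

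If $\mathbf m$ is not rigid, take $\mathbf r\in R(\mathbf m)$ with $\boldsymbol\nu(\mathbf r)\ne\mathbf m$. Set $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf r)$, $\mathbf w=\mathbf 0$ and $\sigma=\bar\sigma=\frac12$, and put all product variables at their lower bounds. The linearized dual objective equals

$$
\sum_{j=1}^2\max\{-\lambda_j,\ \lambda_j-M_j\}<0 .
$$

Since $N$ is non-empty and bounded, Gordan's theorem gives $\mathbf y'$ with $\mathbf A^\top\mathbf y'<\mathbf 0$. Then $\mathbf b^\top\mathbf y'=\boldsymbol\lambda^\top\mathbf A^\top\mathbf y'<0$, so a positive multiple of $\mathbf y'$ satisfies both the follower constraints and the strong duality constraint. Thus, $z_{LP}<0$. Lemma 3 completes the reduction, with $Q=12^n$.

*KKT-based reformulation.* The leader chooses $\mathbf w\in W$ and $\boldsymbol\rho\in[0,1]^2$, and minimizes the value of

$$
\begin{aligned}
\max_{\mathbf y,\boldsymbol\pi,\mathbf v}\ \ &\mathbf b^\top\mathbf y+\pi_1+\pi_2+\sum_{i=0}^{2n}v_i\\
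\text{s.t. }\ &\mathbf A^\top\mathbf y-\pi_1\mathbf e_1-\pi_2\mathbf e_2\le\mathbf c(\mathbf w)+\rho_1\mathbf e_1+\rho_2\mathbf e_2\ \ (\boldsymbol\lambda),\\
&-\mathbf b^\top\mathbf y\le0\ \ (\psi),\qquad\pi_1\le0\ \ (\omega_1),\qquad\pi_2\le0\ \ (\omega_2),\\
&v_i\le w_i\ \ (\theta_i),\qquad v_i\le1-w_i\ \ (\bar\theta_i),\qquad-v_i\le0\ \ (\chi_i)\qquad\forall i\in\{0,\dots,2n\}.
\end{aligned}
$$

The zero point is always feasible for the follower. The dual problem minimizes

$$
\mathbf c(\mathbf w)^\top\boldsymbol\lambda+\rho_1\lambda_1+\rho_2\lambda_2+\sum_i\big(w_i\theta_i+(1-w_i)\bar\theta_i\big)
$$

over nonnegative multipliers with

$$
\boldsymbol\lambda\in(1+\psi)N,\qquad\omega_j=1+\lambda_j\ \ (j=1,2),\qquad\theta_i+\bar\theta_i=1+\chi_i .\tag{12}
$$

Its value is nonnegative, and it is zero exactly when $\boldsymbol\rho=\mathbf 0$ and $\mathbf w$ is binary. Hence, $z^*=0$, these are the optimal decisions, and the zero solution is bilevel optimal.

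Assign the dual parameter $M_2$ to $\lambda_2$ and $\omega_2$, and $M_1$ to all other multipliers. Let $M^p$ be the common primal parameter, and put $\mathbf m:=(M_1-1,M_2-1)$.

If the parameters are correct, then $\mathbf m$ is admissible. This follows by dividing each preserving $\boldsymbol\lambda$ by $1+\psi$ and applying $(*)$. Also, $M^p\ge1$, because the zero solution has a slack equal to $1$.

Conversely, let $\mathbf m$ be admissible. For each optimal decision, the point from $(*)$ extends to an optimal dual solution within the dual bounds, with $\psi=0$, $\boldsymbol\chi=\mathbf 0$ and $(\theta_i,\bar\theta_i)=(1-w_i,w_i)$. To bound the slacks, let $\hat{\boldsymbol\lambda}$ be the strictly positive solution of (12) obtained by doubling the strictly positive point of $N$ and setting $\psi=\theta_i=\bar\theta_i=\chi_i=1$. At a bilevel-optimal solution, the follower's value is zero and all right-hand sides lie in $[0,1]$, so $\hat{\boldsymbol\lambda}^\top\mathbf s\le\|\hat{\boldsymbol\lambda}\|_1$. The parameters are therefore correct for

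$$
M^p=U:=\big\lceil\|\hat{\boldsymbol\lambda}\|_1/\min_j\hat\lambda_j\big\rceil,
$$

which is computable in polynomial time.

It remains to show that correct parameters give $z_{LP}=0$ if and only if $\mathbf m$ is rigid. If $\mathbf m$ is rigid, then at any point of the LP relaxation,

$$
(\lambda_1,\lambda_2)/(1+\psi)\le(\lambda_1,\lambda_2)\le\mathbf m,
$$

and rigidity forces equality throughout. Thus, $\omega_j=M_j$, $u[\omega_j]=1$ and $\pi_j=0$ for $j\in\{1,2\}$. The objective is then nonnegative.

If $\mathbf m$ is not rigid, take $\mathbf r\in R(\mathbf m)$ and $j$ with $\nu_j(\mathbf r)<M_j-1$. The zero solution extends to a feasible point of (1) with

$$
\boldsymbol\lambda=\boldsymbol\lambda(\mathbf r),\qquad\psi=0,\qquad\boldsymbol\theta=\mathbf 1,\qquad\bar{\boldsymbol\theta}=\boldsymbol\chi=\mathbf 0 .
$$

At this point, $\omega_j<M_j$. Now reset $u[\omega_j]=\omega_j/M_j$ and $\rho_j=-\pi_j=1-\omega_j/M_j$. The only slack that changes is that of $\pi_j\le0$, and it obeys its bound because $M^p\ge1$. We obtain a point of the LP relaxation with value $-\rho_j<0$. Lemma 3 completes the reduction, with $Q=12^nU$. $\square$

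**Remark 2.** Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, Theorem 4 is sharp in two respects. By Theorem 1, two dual blocks cannot be replaced by one. Also, $Q$ cannot be polynomially bounded, since with a fixed number of blocks one could then test all grid vectors. $\square$

## 5. Conclusion

We asked how much free verification would help in tuning big-$M$ parameters. With a single dual parameter, it reduces tuning to bisection. With two, deciding whether correct parameters can make the relaxation exact is already $\Sigma_2^p$-complete. With separate parameters for each constraint, the hardness spans the whole range of possible LP bounds and, up to a constant in the exponent, the whole range of tree sizes. It persists when an optimal solution of the bilevel problem and correct parameters of moderate size are both known.

Our bounds on tree size concern variable branching without cutting planes or presolve. It remains open whether a comparable gap holds for branch-and-cut.
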